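# Gradient descent completes thin Hankel matrices in which almost every row is empty

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hankel methods for spectral compressive sensing lift a signal of length $N$ to a matrix with $L$ columns. Their known guarantees require at least of order $c_s=N/L$ random samples, that is, one sample per row. We ask whether gradient descent needs that many, and show that it does not. Consider $K$ undamped or mildly damped exponentials of comparable amplitudes, resolvable within half a window, with $c_s\gtrsim K^5\log^4N$. With a heavier Hankel penalty and an unbalanced start, vanilla gradient descent converges linearly from $O(K^{5/4}c_s^{3/4}\log N)$ samples after a single SVD, and from $O(K^2c_s^{1/2}\log^2N)$ samples after a refined spectral initialization. Both results tolerate independent noise at a sufficiently large constant signal-to-noise ratio. On the same lifted matrix, nuclear norm minimization fails with $o(c_s)$ samples, and the SVD step is uninformative with $o(c_s^{1/2})$ samples.

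**Index Terms**—Spectral compressive sensing, Hankel matrix completion, vanilla gradient descent, aspect ratio, convex relaxation.

## I. INTRODUCTION

In spectral compressive sensing one observes some entries of

$$x_n=x_n^\star+\varepsilon_n,\qquad x_n^\star=\sum_{k=1}^K s_kz_k^n,\qquad z_k=e^{\mathrm i2\pi f_k-\tau_k},\qquad 0\le n<N,\tag{1}$$

where $\tau_k\ge0$, and seeks $x^\star$. Each index is observed independently with probability $p=M/N$. Hankel methods choose a window length $L$ and complete the rank-$K$ matrix $(x^\star_{i+j})$ with $L$ columns.

The guarantees for these methods depend on the aspect ratio $c_s=N/L$. Treating incoherence and conditioning as constants, nuclear norm minimization succeeds with $O(c_sK\log^4N)$ samples [2], fast hard thresholding with $O(c_sK^2\log^2N)$ [3], and projected gradient descent with $O(c_s^2K^2\log N)$ [4]. Wu, Yang and Xu [1] remove the projection and state the bound $O(c_s^2K^2\log^2N)$ for vanilla gradient descent (VGD). Even for Gaussian measurements, the recent bounds of [5] are at least linear in $c_s$.

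When the window is free, one takes $L\approx N/2$ and this factor is harmless. Short windows are nevertheless common, for instance in magnetic resonance imaging [6]. For fixed $L$, all the bounds above eventually exceed $N$.

The factor has a simple meaning: a row contains $M/c_s$ samples on average, and an empty row of an unstructured matrix cannot be recovered. The loss of [1], however, contains a Hankel penalty that couples neighbouring rows. Existing analyses use this term to make the loss an isometry in expectation. We ask whether it can do more.

*Can gradient descent use the Hankel penalty to fill in empty rows, even when nearly all rows are empty?*

### Our Contributions

First, we answer this question affirmatively (Theorem 1). Up to factors polynomial in $K\log N$, VGD needs $c_s^{3/4}$ samples after a single SVD and $c_s^{1/2}$ after a refined initialization. To our knowledge, these are the first Hankel completion guarantees that are sublinear in $c_s$.

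Second, we identify the mechanism. A penalty of weight $\lambda$ acts like a window of length $L\sqrt\lambda$ (Proposition 1), and this exchange rate is sharp.

Third, we show that the nuclear norm needs order $c_s$ samples and that the SVD step needs order $c_s^{1/2}$ (Theorem 2). Gradient descent therefore beats the convex relaxation of its own loss by a polynomial factor.

### Notations and Organization

We write $[N]=\{0,\dots,N-1\}$, and $\int$ denotes the mean over $\omega\in[0,2\pi)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Set

$$\ell=\log N,\qquad \bar M=\min\{M,c_s\},\qquad q=\bar M/c_s=\min\{pL,1\}.$$

Positive constants $C,c$ depend only on the parameter $\mu$ of Definition 1 and may change between lines.

Section II states the assumptions and Section III the results. Section IV reduces Theorem 1 to three propositions, which are proved in the Appendices from the lemmas of Section V. Section VI proves Theorem 2.

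## II. PRELIMINARIES

Let $2\le L\le N/8$ and $N_1=N-L+1$. The matrix $\mathcal Hx\in\mathbb C^{N_1\times L}$ has entries $x_{i+j}$, and $X^\star=\mathcal Hx^\star$. Let $h_n(X)$ be the mean of the $n$th skew-diagonal of $X$. Then $\mathcal PX=\mathcal Hh(X)$ is the orthogonal projection onto Hankel matrices, and $\mathcal P^\perp X=X-\mathcal PX$.

The noise entries are independent, centered, independent of the sample set $\Omega$, and have sub-Gaussian norm at most $\sigma\le1$. Let $a_n=(z_1^n,\dots,z_K^n)$, and let $A_I$ be the matrix with rows $a_n$, $n\in I$.

**Definition 1.** The signal is *locally $\mu$-incoherent* if $1\le|s_k|\le\mu$ for all $k$ and, for every interval $I\subseteq[N]$ with $|I|\ge L/2$,

$$\mu^{-1}|I|\,\mathrm{Id}\preceq A_I^HA_I\preceq\mu|I|\,\mathrm{Id}.\tag{2}$$

We assume this throughout. It is somewhat stronger than the incoherence of [1], which asks only for the lower bound on $I=[L]$ and $I=[N_1]$.

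For undamped signals with wrap-around frequency separation at least $4/L$, (2) holds with $\mu=2$ by the Montgomery–Vaughan inequality [7]. Damping $\tau_k\le\tau/N$ with $\tau\le c_s/8$ changes this to $\mu=4e^{2\tau}$. To see this, split $I$ into pieces of length between $L/2$ and $L$ and expand the damping in a power series on each piece.

Since $X^\star=A_{[N_1]}\operatorname{diag}(s)A_{[L]}^T$, its singular values $\sigma_1,\dots,\sigma_K$ are all of order $\sqrt{NL}$. Moreover, for $|I|\ge L/2$,

$$K\le L,\qquad |x_n^\star|\le\mu K,\qquad \sum_{n\in I}|x_n^\star|^2\le CK|I|,\qquad |z_k|^N\ge1/\mu.\tag{3}$$

The last bound follows from (2) on the second half of $[N]$.

Let $\Pi$ project onto the range of $(X^\star)^H$, and put $\Pi^\perp=\mathrm{Id}-\Pi$. For $V\in\mathbb C^{L\times K}$ with orthonormal columns, set $\delta(V)=\|\Pi^\perp V\|_F$. The tangent space $\mathcal T$ consists of the matrices $E$ for which the columns of $E\Pi^\perp$ lie in the range of $X^\star$.

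## III. OUR ALGORITHM AND MAIN RESULTS

### A. Objective function and algorithm

We use only the samples on full skew-diagonals. These form $\Omega_0=\Omega\cap I_0$, where $I_0=\{L-1,\dots,N_1-1\}$. For $Z=(Z_U,Z_V)\in\mathbb C^{N_1\times K}\times\mathbb C^{L\times K}$, let $f(Z)=F_\lambda(Z_UZ_V^H)$, where

$$F_\lambda(X)=\frac\lambda2\|\mathcal P^\perp X\|_F^2+\frac L{2p}\sum_{n\in\Omega_0}|h_n(X)-x_n|^2.\tag{4}$$

Gradients are taken with respect to the real inner product.

We next define a spectral step. For an interval $I\subseteq I_0$, let $y_n=x_n/p$ on $\Omega\cap I$ and $y_n=0$ elsewhere. Put

$$\hat y(\omega)=\sum_ny_ne^{-\mathrm in\omega},\qquad u_\omega=L^{-1/2}(e^{-\mathrm ij\omega})_{j\in[L]},\qquad \gamma(\omega)=\|V^Hu_\omega\|^2.$$

Let $\operatorname{Spec}(I,V,t)$ return orthonormal eigenvectors for the $K$ largest eigenvalues of

$$Q=L\int\big(|\hat y|^2-(1-p)\|y\|^2\big)\,\gamma^{2t}\,u_\omega u_\omega^H.\tag{5}$$

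Every column of $\mathcal Hy$ contains all nonzero entries of $y$. Hence

$$(\mathcal Hy)^H\mathcal Hy=L\int|\hat y|^2u_\omega u_\omega^H,\qquad L\int u_\omega u_\omega^H=\mathrm{Id}.\tag{6}$$

For $t=0$ the step therefore returns the leading right singular vectors of $\mathcal Hy$, and we write $\operatorname{Spec}(I)$. For $t>0$, each multiplication of $\hat y$ by $\gamma$ is a Cadzow sweep [8] on the zero-padded signal: project the rows using $V$, then average the skew-diagonals.

> **Algorithm 1.** VGD for thin Hankel matrices
>
> *Initialization A.* Set $\lambda=\sqrt{c_s/K}$ and $V^0=\operatorname{Spec}(I_0)$.
>
> *Initialization B.* Set $\lambda=c_s/(K\ell^2)$ and $J=\lceil\log_4\lambda\rceil$. Split $I_0$ into intervals $I^{(0)},\dots,I^{(J)}$ whose lengths differ by at most one. Let $V_{(0)}=\operatorname{Spec}(I^{(0)})$, $V_{(j)}=\operatorname{Spec}(I^{(j)},V_{(j-1)},4^{j-1})$, and $V^0=V_{(J)}$.
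>
> *Iteration.* Start from $Z^0=(0,bV^0)$ and set $Z^{t+1}=Z^t-\eta\nabla f(Z^t)$.
>
> *Output.* $x^t=h\big(Z_U^t(Z_V^t)^H\big)$.

### B. Comparison with earlier methods

Apart from the discarded boundary samples, (4) with $\lambda=1$ is the loss of [1], [4] without its balancing term. We raise $\lambda$, and we discard the left singular vectors, which vanish on empty rows.

Several ingredients have precedents.

- Structure penalties with a large weight are used in [9].
- For unstructured thin matrices, one singular subspace can be estimated at a square-root sampling rate [10], [11]. The matrix itself is then unidentifiable.
- Unbalanced starts appear in [12], and near-conservation of the imbalance in [13].
- The correspondence between penalty weight and bandwidth is classical for splines [14].
- The filter $\gamma$ is used for denoising in [15], and sample splitting for Hankel initialization in [3].

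Our proofs use no result of [1].

### C. Main results

Define $\chi=K\ell/(q\sqrt\lambda)$.

**Theorem 1.** *There are positive constants $C_0,C_1,C_2,c_0,c_1$, depending only on $\mu$, with the following property. Let $x^\star$ be locally $\mu$-incoherent, and take $b^4=C_1\lambda KNL$ and $\eta=c_1/(\lambda b^2)$. Suppose that either*

*(a) Initialization A is used, $\sigma\le1$, and $\bar M\ge C_0K^{5/4}c_s^{3/4}\log N$; or*

*(b) Initialization B is used, $\sigma\le c_0$, and $\bar M\ge C_0K^2c_s^{1/2}\log^2N$.*

*Then, with probability at least $1-N^{-5}$ in case (a) and $1-\log^{-2}N$ in case (b), all $t\ge0$ satisfy*

$$\frac{\|\mathcal H(x^t-x^\star)\|_F^2}{\|X^\star\|_F^2}\le C_2\Big(1-\frac1{C_2K\lambda}\Big)^t+C_2\sigma^2\chi.\tag{7}$$

To state the converse results, introduce the seminorms

$$\|X\|_\Omega^2=\frac Lp\sum_{n\in\Omega_0}|h_n(X)|^2,\qquad \|X\|_\lambda^2=\lambda\|\mathcal P^\perp X\|_F^2+\|X\|_\Omega^2.$$

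**Theorem 2.** *Let $x^\star$ be locally $\mu$-incoherent and let $\sigma=0$.*

*(i) Fix $\zeta\in(0,1)$. With probability at least $1-\zeta$, every Hankel matrix $\hat X$ of least nuclear norm that agrees with the samples satisfies*

$$\|\hat X\|_F^2\le\frac M{\zeta c_s}\|X^\star\|_F^2.$$

*The same holds for every minimizer of $F_\lambda(X)+\theta\|X\|_*$, for all $\lambda,\theta>0$.*

*(ii) With probability at least $1-M^2/c_s$, the matrix (5) with $t=0$ is a multiple of the identity.*

*(iii) Let $M\le c_s$. With probability tending to one as $M\to\infty$, some nonzero $E\in\mathcal T$ satisfies $\|E\|_\lambda^2\le C\lambda(q/\log M)^2\|E\|_F^2$ for all $\lambda>0$.*

**Remark 1.**

(1) If $M=o(c_s)$, the expected fraction of nonempty rows tends to zero. By Theorem 2(i), the relative error of the convex methods then tends to one. For fixed $K$ and $L$, they need a constant fraction of the signal, whereas Algorithm 1 needs $O(N^{3/4}\log N)$ or $O(N^{1/2}\log^2N)$ samples.

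(2) Since $\bar M\le c_s$, Theorem 1 concerns thin matrices. It requires $c_s\gtrsim K^5\ell^4$ in case (a) and $c_s\gtrsim K^4\ell^4$ in case (b). It does not improve the bounds for square matrices.

(3) By Theorem 2(ii), the exponent $1/2$ is optimal for the SVD step. This is not an information-theoretic limit.

## IV. PROOF OF THEOREM 1

Write $w(X)=(L/p)\sum_{n\in\Omega_0}\bar\varepsilon_nh_n(X)$. With $E=Z_UZ_V^H-X^\star$,

$$f(Z)=\tfrac12\|E\|_\lambda^2-\Re w(E)+\text{const}.\tag{8}$$

Direct substitution shows that both cases of Theorem 1 satisfy

$$\lambda\le c_s,\qquad \chi\le1/C_0,\qquad\text{and hence}\qquad\sqrt\lambda\ge C_0K\ell.\tag{9}$$

The constant $C_0$ is always chosen last and sufficiently large. In particular $N$ is large.

**Proposition 1.** *Assume (9), and let $\nu^2=C\sigma^2\chi NL$. With probability at least $1-N^{-6}$, every $X$ of rank at most $2K$ and every $E\in\mathcal T$ satisfy*

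$$\|X\|_\lambda^2\le2\lambda\|X\|_F^2,\qquad |w(X)|\le\nu\sqrt\lambda\,\|X\|_F,\tag{10}$$

$$\|E\Pi\|_F^2+\lambda\|E\Pi^\perp\|_F^2\le C\|E\|_\lambda^2,\qquad |w(E)|\le\nu\|E\|_\lambda.\tag{11}$$

For $M\le c_s$, the condition $\chi\le1/C_0$ asks for order $K\log N$ samples per interval of length $L\sqrt\lambda$, rather than per row. Theorem 2(iii) shows that (11) requires order $\log M$ samples per such interval.

**Proposition 2.** *Fix a sufficiently small $\epsilon>0$. If $C_0$ is large and $c_0$ is small in terms of $\mu$ and $\epsilon$, then $\delta(V^0)\le\epsilon/\sqrt\lambda$. This holds with probability at least $1-N^{-6}$ in case (a), and at least $1-\ell^{-2}/2$ in case (b).*

**Proposition 3.** *There is $\epsilon>0$, depending only on $\mu$, such that (9)–(11) imply (7) for every $V^0$ with $\delta(V^0)\le\epsilon/\sqrt\lambda$.*

*Proof of Theorem 1.* Intersect the events of Propositions 1 and 2, and apply Proposition 3. That proposition is deterministic, so $V^0$ may depend on the samples. ∎

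## V. KEY LEMMAS

In Lemmas 1 and 2 we assume (9). Let $R=\lceil L\sqrt\lambda\rceil$, and partition $I_0$ into intervals $B$, called blocks, with $R\le|B|\le2R$. For $r\in B$, put $S_r=\sum_{n\in\Omega\cap B,\,n\ge r}\bar\varepsilon_na_n$.

**Lemma 1.** *With probability at least $1-N^{-6}$, the following hold.*

*(a) For every block, the eigenvalues of $\sum_{n\in\Omega\cap B}a_n^Ha_n$ lie in $[cpR,CpR]$.*

*(b) Every interval of length $L$ contains at most $CpL\ell/q$ samples.*

*(c) $\sum_{n\in\Omega_0}|\varepsilon_n|^2\le C\sigma^2M$, and $\|S_r\|^2\le C\sigma^2KpR\ell$ for all $r$.*

*Proof.* We use the matrix Chernoff bound [16]. Take independent positive semidefinite $K\times K$ matrices of norm at most $K$ whose expected sum has spectrum in $[m_-,m_+]$. Their sum has spectrum in $[m_-/2,2m_+]$, except with probability $2Ke^{-m_-/(8K)}$. Since $pR\ge C_0K\ell$, this and (2) give (a).

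Scalar Chernoff bounds give (b), because $pL+\ell\le2pL\ell/q$. They also give $|\Omega\cap B|\le4pR$ for all blocks. Conditionally on such an $\Omega$, Bernstein's inequality and coordinatewise sub-Gaussian tails give (c). ∎

The next lemma shows that, on matrices with the correct row space, the Hankel penalty is a roughness penalty on the amplitudes.

**Lemma 2.** *On the event of Lemma 1, every $X$ with $X=X\Pi$ satisfies*

$$\|X\|_F\le C\|X\|_\lambda,\qquad |w(X)|^2\le C\sigma^2\chi NL\,\|X\|_\lambda^2.$$

*Proof.* We can write $X_{ij}=a_{i+j}\beta_i$ with $\beta_i\in\mathbb C^K$. Set

$$D(s)^2=\sum_{0\le i<N_1-s}\|\beta_{i+s}-\beta_i\|^2,\qquad m=\lfloor L/2\rfloor,\qquad \mathcal D=\sum_{s=1}^mD(s)^2.$$

For $k$ vectors with mean $\bar v$, we have

$$\sum_i\|v_i-\bar v\|^2=\frac1k\sum_{i<i'}\|v_i-v_{i'}\|^2.\tag{12}$$

Rows $i$ and $i+s$ share $L-s$ consecutive skew-diagonals. Apply (12) on each skew-diagonal, keep the pairs with $s\le m$, and use (2). This gives

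$$\|\mathcal P^\perp X\|_F^2\ge\frac1L\sum_{s=1}^m\frac{L-s}\mu D(s)^2\ge\frac{\mathcal D}{2\mu}.\tag{13}$$

The function $D$ is subadditive. For $s\in\{m,m+1\}$, averaging $D(s)^2\le2D(r)^2+2D(s-r)^2$ over $1\le r\le m$ gives $D(s)^2\le4\mathcal D/m$. Subadditivity then yields

$$D(L)^2\le C\mathcal D/L,\qquad \sum_{s<L}D(s)^2\le C\mathcal D.\tag{14}$$

For $n\in I_0$, let $g_n=L^{-1}\sum_{i=n-L+1}^n\beta_i$. Then $h_n(X)=a_ng_n$, and $g_n':=g_n-g_{n-1}=(\beta_n-\beta_{n-L})/L$. Let $n_B$ be the first point of $B$, and put $\mathcal V_B=\sum_{r\in B\setminus\{n_B\}}\|g_r'\|^2$. By (13) and (14),

$$LR^2\sum_B\mathcal V_B\le R^2D(L)^2/L\le C\lambda\mathcal D\le C\|X\|_\lambda^2.$$

Cauchy–Schwarz and the upper bound in Lemma 1(a) give

$$\sum_{n\in\Omega\cap B}|a_n(g_n-g_{n_B})|^2\le2R\sum_{r\in B\setminus\{n_B\}}\ \sum_{n\in\Omega\cap B}|a_ng_r'|^2\le CpR^2\mathcal V_B.$$

The lower bound in Lemma 1(a) now gives

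$$pR\|g_{n_B}\|^2\le C\sum_{n\in\Omega\cap B}|h_n(X)|^2+CpR^2\mathcal V_B.$$

Multiplying by $L/p$ and summing over blocks,

$$\Theta:=LR\sum_B\big(\|g_{n_B}\|^2+R\mathcal V_B\big)\le C\|X\|_\lambda^2.\tag{15}$$

Cover $[N_1]$ by consecutive windows of $L$ rows, allowing the last two to overlap. Each block contains at most $CR/L$ of their right endpoints. Also, $\|g_n\|^2\le2\|g_{n_B}\|^2+4R\mathcal V_B$ for $n\in B$. Applying (12) on each window, and then (14),

$$\|X\|_F^2\le\mu L\sum_i\|\beta_i\|^2\le C\Theta+C\mathcal D\le C\|X\|_\lambda^2.$$

Finally, summation by parts gives

$$w(X)=\frac Lp\sum_B\Big(S_{n_B}g_{n_B}+\sum_{r\in B\setminus\{n_B\}}S_rg_r'\Big).$$

There are at most $N/R$ blocks. Lemma 1(c) and Cauchy–Schwarz therefore give

$$|w(X)|^2\le C\frac{L^2}{p^2}\cdot\sigma^2KpR\ell\cdot\frac NR\cdot\frac\Theta{LR}\le C\sigma^2\chi NL\,\Theta.$$

Now apply (15). ∎

The penalty also resists changes of the row space. This part is deterministic.

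**Lemma 3.** *Every $E\in\mathcal T$ satisfies $\|E\Pi^\perp\|_F\le C\|\mathcal P^\perp E\|_F+C\sqrt K\,\|E\|_F/c_s$.*

*Proof.* Choose a $C/N$-Lipschitz function $\varphi:\mathbb Z\to[0,1]$ that is supported in $[N/4,3N/4]$ and equals one on $[N/3,2N/3]$. Let $\Phi=A_{[N_1]}^H\operatorname{diag}(\varphi)$. By (2), $\|\Phi\|\le C\sqrt N$ and $\Phi A_{[N_1]}\succeq cN\,\mathrm{Id}$. The columns of $E\Pi^\perp$ lie in the range of $A_{[N_1]}$, so

$$c\sqrt N\|E\Pi^\perp\|_F\le\|\Phi E\Pi^\perp\|_F\le C\sqrt N\|\mathcal P^\perp E\|_F+\|\Phi(\mathcal PE)\Pi^\perp\|_F.$$

With $h=h(E)$, the $(k,j)$ entry of $\Phi\,\mathcal PE$ is

$$z_k^j\sum_n\varphi(n)\bar z_k^nh_n+\sum_n\bar z_k^{\,n-j}\big(\varphi(n-j)-|z_k|^{2j}\varphi(n)\big)h_n.$$

The matrix formed by the first terms is annihilated by $\Pi^\perp$. By (3), the bracket in the second term is at most $C/c_s$ in modulus, and it vanishes outside $I_0$. Since $L\sum_{n\in I_0}|h_n|^2\le\|E\|_F^2$, the second term is at most $C\sqrt{N/L}\,\|E\|_F/c_s$. Summing squares over the $KL$ entries completes the proof. ∎

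For the spectral steps, fix an interval $I\subseteq I_0$ with $|I|\ge4L$. Put $\Lambda=q^2|I|/L$ and $\tilde x=\mathbb Ey=x^\star\mathbf 1_I$.

Let $\Sigma$ be the Gram matrix of the rows of $X^\star$ that lie entirely within $I$. Its range is that of $\Pi$, and its nonzero eigenvalues are of order $|I|L$. The matrix $\mathcal H\tilde x$ has at most $2L$ other nonzero rows. Hence

$$(\mathcal H\tilde x)^H\mathcal H\tilde x=\Sigma+\Sigma',\qquad \Sigma'\succeq0,\qquad \operatorname{tr}\Sigma'\le CKL^2.\tag{16}$$

Let $V_+$ contain the leading $K$ eigenvectors of a Hermitian matrix $Q$. Weyl's inequality and the eigenvalue equation give

$$\|Q-\Sigma\|\le c|I|L\quad\Longrightarrow\quad\delta(V_+)\le\frac{C\|\Pi^\perp QV_+\|_F}{|I|L}.\tag{17}$$

**Lemma 4.** *With probability at least $1-N^{-6}$,*

$$\delta(\operatorname{Spec}(I))\le C\sqrt K\big(K\sqrt{\ell/\Lambda}+K^2\ell^3/\Lambda\big).$$

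*Proof.* Up to a multiple of the identity, $Q=\Sigma+\Sigma'+T$. Here $T$ is Toeplitz with symbol $2\Re Y(\omega)$, where

$$Y(\omega)=\sum_{0<n'-n<L}\big(\bar y_ny_{n'}-\mathbb E\,\bar y_ny_{n'}\big)e^{-\mathrm i(n'-n)\omega}.$$

Cut $I$ into cells of length $L$, the last possibly shorter. Let $Y_j$ collect the terms with $n$ in cell $j$. The even-indexed $Y_j$ are independent, as are the odd-indexed ones.

Over two adjacent cells, (3) gives

$$m_1=\sum\mathbb E|y_n|\le C\sqrt KL,\qquad m_2=\sum\mathbb E|y_n|^2\le CKL/p.$$

Expanding the square according to the number of shared indices,

$$\mathbb E|Y_j|^2\le(m_2+m_1^2)^2\le CK^2L^4/q^2.$$

Over the same cells, $\mathbb E\exp\big((p/K)\sum|y_n|\big)\le e^{CpL}$. For $r=\lceil10\ell\rceil$ this gives $\|Y_j\|_{L^r}\le C(KLr/q)^2$.

For independent centered variables and $r\ge2$, the Rosenthal–Pinelis inequality [17] states

$$\Big\|\sum_jY_j\Big\|_{L^r}\le C\sqrt r\Big(\sum_j\mathbb E|Y_j|^2\Big)^{1/2}+Cr\big\|\max_j|Y_j|\big\|_{L^r}.$$

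Apply it to each parity class, using $N^{1/r}\le e$ for the maximum. We obtain

$$\|Y(\omega)\|_{L^r}\le C|I|L\big(K\sqrt{\ell/\Lambda}+K^2\ell^3/\Lambda\big).$$

By Bernstein's derivative inequality, $\sup|Y|$ is at most twice the maximum over $8L$ equispaced points. Markov's inequality and a union bound therefore give the same estimate for $\|T\|$, with the required probability. By (16), it also bounds $\|\Sigma'\|$.

If this estimate is below $c|I|L$, apply (17) and $\Pi^\perp\Sigma=0$. Otherwise use $\delta\le\sqrt K$. ∎

**Lemma 5.** *Let $\epsilon>0$ be sufficiently small, let $t\ge1$, and let $V$ be deterministic. Suppose*

$$\delta(V)\le\epsilon/\sqrt t,\qquad \sigma\le\epsilon,\qquad tKL/|I|\le\epsilon^4.$$

*Then $\del(\operatorname{Spec}(I,V,t))\le\epsilon/(2\sqrt t)$ with probability at least $1-CK^4/(\epsilon^4\Lambda)$.*

*Proof.* Put $W=\Pi+\sqrt t\,\Pi^\perp$. We have $\|\Pi^\perp u_\omega\|\le\delta(V)+\sqrt{1-\gamma}$ and $\gamma^{2t-1}(1-\gamma)\le1/(2t)$. Together with (6), this gives

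$$\gamma^{2t}\|Wu_\omega\|^2\le4\gamma,\qquad L\int\gamma=K.\tag{18}$$

*The fluctuation.* Let $G(\omega)=L\gamma^{2t}Wu_\omega u_\omega^H$ and $G_s=\int Ge^{-\mathrm is\omega}$. Then

$$WQ=\sum_{n\ne n'}\bar y_ny_{n'}G_{n'-n}+p\|y\|^2G_0.$$

Write $y=\tilde x+\xi$ and $v_n=\mathbb E|\xi_n|^2$. By (3), $v:=\max v_n\le CK^2/p$ and $\sum v_n\le CK|I|/p$. We bound the mean squared Frobenius norm of each part of $W(Q-\mathbb EQ)$.

- The products $\bar\xi_n\xi_{n'}$ with $n<n'$ are orthogonal, as are those with $n>n'$. The quadratic part contributes at most $4v\sum_nv_n\int\|G\|_F^2$.
- By Parseval, each of the two linear parts contributes at most $2v\big(\int|\hat{\tilde x}|^2\|G\|_F^2+\|\tilde x\|^2\|G_0\|_F^2\big)$.
- The diagonal part contributes at most $p^{-1}\sum_{n\in I}\mathbb E|x_n|^4\,\|G_0\|_F^2\le CK^3|I|\,\|G_0\|_F^2/p$.

By (18), $\|G\|_F^2\le4L^2$ and $\|G_0\|_F^2\le\int\|G\|_F^2\le4KL$. Consequently,

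$$\mathbb E\|W(Q-\mathbb EQ)\|_F^2\le C\Big(\frac{K^4|I|L}{p^2}+\frac{K^3|I|L^2}p\Big)\le\frac{CK^4}\Lambda(|I|L)^2.$$

Thus $\|W(Q-\mathbb EQ)\|_F\le\epsilon^2|I|L$ with the stated probability.

*The mean.* We have $\mathbb EQ=\bar Q+\big(\sum_{n\in I}\mathbb E|\varepsilon_n|^2\big)T_0$, where

$$\bar Q=L\int|\hat{\tilde x}|^2\gamma^{2t}u_\omega u_\omega^H,\qquad T_0=L\int\gamma^{2t}u_\omega u_\omega^H.$$

Since $0\preceq T_0\preceq\mathrm{Id}$, (18) gives $\|WT_0\|_F^2\le\operatorname{tr}(W^2T_0)\le4K$. Using $K\le L$ and $\sigma\le\epsilon$, we get

$$\|W(Q-\bar Q)\|_F\le C\epsilon^2|I|L.\tag{19}$$

By (6), $0\preceq\bar Q\preceq\Sigma+\Sigma'$. Because $1-\gamma^{2t}\le2t(1-\gamma)$,

$$\operatorname{tr}(\Sigma+\Sigma'-\bar Q)\le2t\|\mathcal H\tilde x\,(\mathrm{Id}-VV^H)\|_F^2\le Ct\big(|I|L\,\delta(V)^2+KL^2\big)\le C\epsilon^2|I|L.$$

Hence $\|Q-\Sigma\|\le C\epsilon^2|I|L$. Also,

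$$\|\Pi^\perp\bar Q\|_F^2\le\|\bar Q\|\operatorname{tr}(\Pi^\perp\bar Q)\le C|I|L\cdot KL^2\le C\epsilon^4(|I|L)^2/t.$$

With (19), this gives $\|\Pi^\perp Q\|_F\le C\epsilon^2|I|L/\sqrt t$. By (17), the new error is at most $C\epsilon^2/\sqrt t\le\epsilon/(2\sqrt t)$. ∎

## VI. PROOF OF THEOREM 2

(i) The zero-filled matrix $X_0=\mathcal H(x^\star\mathbf 1_\Omega)$ is feasible, and $F_\lambda(X_0)=0$. For either convex program, therefore,

$$\|\hat X\|_F^2\le\|\hat X\|_*^2\le\|X_0\|_*^2\le L\|X_0\|_F^2.$$

The right side has mean $pL\|X^\star\|_F^2$, and $pL=M/c_s$. Apply Markov's inequality.

(ii) The expected number of sampled pairs at distance less than $L$ is at most $p^2NL=M^2/c_s$. If there is no such pair, the columns of $\mathcal Hy$ have disjoint supports and equal norms.

(iii) Here $p\le1/L\le1/2$. Let $g=\lfloor\log M/(4p)\rfloor$, which exceeds $4L$ for large $M$. Each of $\lfloor N/g\rfloor$ disjoint intervals of length $g$ is unsampled with probability at least $M^{-1/2}$. With probability tending to one, some such interval is unsampled.

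Let $\psi$ be a tent function of height one and slope at most $C/g$, spanning the rows that lie entirely in this interval. Set $E_{ij}=\psi(i)z_1^{i+j}$. Then $E\in\mathcal T$ and $\|E\|_\Omega=0$, while $\|E\|_F^2\ge cgL$ by (3).

Comparison with the Hankel matrix $(\psi(i+j)z_1^{i+j})$ gives $\|\mathcal P^\perp E\|_F^2\le CgL(L/g)^2$. Finally, $L/g\le Cq/\log M$. ∎

## VII. CONCLUSION

For thin lifts of locally incoherent signals, one sample per row is a requirement of the nuclear norm, but not of gradient descent. A heavier Hankel penalty carries information across empty rows and allows recovery down to the square-root limit of the SVD step, up to factors polynomial in $K\log N$.

We have not determined whether the exponent $3/4$ is optimal for Initialization A. The behaviour of the balanced algorithm of [1] for $M\ll c_s$ also remains open.

## APPENDIX A: PROOF OF PROPOSITION 1

Work on the event of Lemma 1. For unit vectors $u,v$, Cauchy–Schwarz and Lemma 1(b) give

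$$\|uv^H\|_\Omega^2\le\frac1{pL}\sum_{n\in\Omega_0}\ \sum_{i=n-L+1}^n|u_i|^2\le\frac{C\ell}q.$$

Expand a matrix of rank at most $2K$ in its SVD to obtain

$$\|X\|_\Omega^2\le\frac{C\ell}q\|X\|_*^2\le C\chi\sqrt\lambda\,\|X\|_F^2.$$

Lemma 1(c) gives $|w(X)|\le C\sigma\sqrt{NL}\,\|X\|_\Omega$. These two bounds prove (10).

For $E\in\mathcal T$, the matrix $E\Pi^\perp$ has rank at most $K$. By Lemma 2 and (10),

$$c\|E\Pi\|_F\le\|E\Pi\|_\lambda\le\|E\|_\lambda+\sqrt{2\lambda}\,\|E\Pi^\perp\|_F.$$

Lemma 3 gives

$$\sqrt\lambda\,\|E\Pi^\perp\|_F\le C\|E\|_\lambda+\frac{C\sqrt{\lambda K}}{c_s}\|E\|_F.$$

By (9), $\sqrt{\lambda K}/c_s\le1/C_0$, so the last term can be absorbed. Hence each of $\|E\Pi\|_F$, $\|E\Pi\|_\lambda$ and $\sqrt\lambda\,\|E\Pi^\perp\|_F$ is at most $C\|E\|_\lambda$.

To bound $w(E)$, apply Lemma 2 to $E\Pi$ and (10) to $E\Pi^\perp$, and enlarge the constant in $\nu$. ∎

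## APPENDIX B: PROOF OF PROPOSITION 2

In case (a), $\Lambda\ge c\bar M^2/c_s\ge cC_0^2K^3\lambda\ell^2$. Lemma 4 and $\sqrt\lambda\ge\ell$ give

$$\delta(V^0)\le\frac C{C_0}\Big(\frac1{\sqrt\lambda}+\frac\ell\lambda\Big)\le\frac\epsilon{\sqrt\lambda}.$$

In case (b), $J+1\le\ell$, and each interval has length at least $N/(2\ell)$. Thus $\Lambda\ge C_0^2K^4\ell^3/2$, and Lemma 4 gives $\delta(V_{(0)})\le\epsilon$.

Every later stage has $t\le\lambda$, so $tKL/|I|\le2/\ell\le\epsilon^4$. The intervals are disjoint, so $V_{(j-1)}$ is independent of the data in $I^{(j)}$. With $c_0=\epsilon$, conditional applications of Lemma 5 give $\delta(V_{(j)})\le\epsilon2^{-j}$ for all $j$.

The total failure probability is at most

$$N^{-6}+\frac C{\epsilon^4C_0^2\ell^2}\le\frac1{2\ell^2}.$$

Finally, $2^J\ge\sqrt\lambda$. ∎

## APPENDIX C: PROOF OF PROPOSITION 3

Divide $Z$ by $b$, and divide the data, $X^\star$ and $\nu$ by $b^2$. The symbol $\sigma$ keeps its original value. Now $Z^0=(0,V^0)$ and $\eta=c_1/\lambda$, while (10) and (11) are unchanged. Moreover,

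$$\|X^\star\|_F^2\asymp\frac1{C_1\lambda},\qquad \alpha:=\lambda\sigma_K^2\asymp\frac1{C_1K},\qquad \nu^2\le C\sigma^2\chi\,\sigma_K^2.\tag{20}$$

Let $d_t$ be the Euclidean distance from $Z^t$ to the closed set $\mathcal S=\{Y:Y_UY_V^H=X^\star\}$. Fix a small constant $r>0$. Take $\epsilon\le r/4$, and take $C_1$ so large that $\|X^\star\|_F\le r/(2\sqrt\lambda)$. We prove by induction that

$$d_t\le r/\sqrt\lambda,\qquad \|(Z_V^t)^HZ_V^t-\mathrm{Id}\|\le1/4.\tag{21}$$

Some orthonormal basis $V_\star$ of the range of $\Pi$ satisfies $\|V^0-V_\star\|_F\le\sqrt2\,\delta(V^0)$. Comparison with $(X^\star V_\star,V_\star)\in\mathcal S$ proves (21) for $t=0$. Assume it through time $t$.

*1) The nearest factorization.* Let $Y\in\mathcal S$ be nearest to $Z^t$, and put $\Delta=Z^t-Y$. The singular values of $Y_V$ lie in $[1/2,2]$. Therefore $\|Y_U\|_F\le r/\sqrt\lambda$, and the smallest singular value of $Y_U$ is at least $\sigma_K/2$.

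Stationarity along the curves $(Y_Ue^{sG},Y_Ve^{-sG^H})\subset\mathcal S$ gives $\Delta_U^HY_U=Y_V^H\Delta_V$. Hence $\|\Pi\Delta_V\|_F\le2r\|\Delta_U\|_F$.

The error matrix is $E_0+E_1$, where

$$E_0=\Delta_UY_V^H+Y_U\Delta_V^H\in\mathcal T,\qquad E_1=\Delta_U\Delta_V^H.$$

The preceding bounds give

$$\|E_0\Pi\|_F\ge\tfrac14\|\Delta_U\|_F,\qquad \|E_0\Pi^\perp\|_F\ge\tfrac12\sigma_K\|\Pi^\perp\Delta_V\|_F.$$

Put $e=\|E_0\|_\lambda$. By (11), for sufficiently small $r$,

$$\|\Delta_U\|_F\le Ce,\qquad e^2\ge c\alpha d_t^2,\qquad \sqrt{2\lambda}\,\|E_1\|_F\le Cre\le e/10.\tag{22}$$

*2) Contraction.* The derivative of $Z_UZ_V^H$ at $Z^t$ in direction $\Delta$ is $E_0+2E_1$. Equations (8), (10), (11) and (22) yield

$$\Re\langle\nabla f(Z^t),\Delta\rangle\ge0.7e^2-2\nu e\ge e^2/2-5\nu^2.$$

In any unit direction, that derivative has rank at most $2K$ and bounded Frobenius norm. Thus (10) gives $\|\nabla f(Z^t)\|_F^2\le C\lambda(e^2+\nu^2)$. For small $c_1$,

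$$d_{t+1}^2\le\|\Delta-\eta\nabla f(Z^t)\|_F^2\le(1-c\eta\alpha)d_t^2+11\eta\nu^2.\tag{23}$$

By (20), the fixed point of this recursion is at most $C\sigma^2\chi/\lambda$. This is below $r^2/\lambda$ when $C_0$ is large, so the first part of (21) persists.

*3) Conservation of the imbalance.* Consider the convex set $\{\|Z_U\|_F\le1,\ \|Z_V\|\le2\}$. By (8) and (10), the oscillation, gradient norm and Hessian norm of $f$ on this set are at most $C\lambda$.

For small $r$ and $c_1$, all iterates through time $t+1$ therefore lie in this set, and $\|Z_U^{t+1}\|_F\le1/4$. The descent lemma gives

$$\eta^2\sum_{s\le t}\|\nabla f(Z^s)\|_F^2\le2\eta\big(f(Z^0)-f(Z^{t+1})\big)\le Cc_1.$$

The gradient has the form $(G_U,G_V)=(GZ_V,G^HZ_U)$ for some matrix $G$. In one step, the terms linear in $\eta$ in $Z_V^HZ_V-Z_U^HZ_U$ cancel. This matrix thus changes by exactly $\eta^2(G_V^HG_V-G_U^HG_U)$. It starts at $\mathrm{Id}$, so

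$$\|(Z_V^{t+1})^HZ_V^{t+1}-\mathrm{Id}\|\le1/16+Cc_1\le1/4.$$

This completes the induction.

Iterating (23) gives

$$d_t^2\le\frac C\lambda\big[(1-c\eta\alpha)^t+\sigma^2\chi\big].$$

Since $\mathcal P$ is an orthogonal projection fixing $X^\star$,

$$\|\mathcal H(x^t-x^\star)\|_F\le\|E_0+E_1\|_F\le Cd_t.$$

Together with (20), this proves (7). ∎
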